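# Recovering an Unlearnable True Teacher from a Moving AdaTron Teacher by Time-Reversed On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple perceptron trained on-line by a true teacher that it cannot represent keeps moving and keeps making mistakes. We ask how much of the true teacher remains in its answers. A student sees the moving teacher's inputs and one-bit answers, and nothing else. When the moving teacher uses AdaTron learning at fixed length, we show that a student who applies the same rule to the stored answers *in reverse order* reproduces the true labels. For isotropic inputs in dimension $N\ge4$, the student's errors have exactly the law of the mistakes made in learning a fixed noiseless perceptron, whatever the true teacher is. On average only $O(N\ln n)$ of $n$ labels are wrong, and the majority vote of such students is exactly minimax. With isotropic inputs, the $O(N\ln n)$ bound extends to ordinary AdaTron learning, provided that the moving teacher's error stays bounded away from zero. For the fixed-length rule with random initial weights, the fraction of wrong labels tends to zero for every stationary input process. The student can then attain the Bayes error for every distribution of independent examples with nonzero inputs. In contrast, perceptron learning loses a positive fraction of random labels at every fixed $N\ge4$.

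**Keywords:** on-line learning, moving teacher, true teacher, unlearnable case, AdaTron learning, time reversal, weak-to-strong generalization

## 1. Introduction

In on-line learning, a machine answers an input, receives the correct label, adjusts its weights and discards the example. If the rule behind the labels lies outside the machine's model, the problem is called unlearnable. A machine that corrects its mistakes at a constant rate then never settles. It can still serve as a teacher for a second machine, which has no access to the correct labels.

Miyoshi and Okada [1] solved such a hierarchy of a true teacher, a moving teacher and a student for linear machines. Urakami, Miyoshi and Okada [2] treated a nonmonotonic true teacher, with simple perceptrons and perceptron learning at the other two levels. Their student can overtake the moving teacher, but it later falls back to the moving teacher's error. Hirama and Hukushima [3] extended the model to several moving teachers, and again the best performance was transient. The same question is now studied as weak-to-strong generalization [4]. Theories of that phenomenon, for example for random-feature models [5–7], describe how a student's inductive bias filters out part of the error of a fixed teacher.

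A more basic question lies behind these studies. How much does a student lose by listening to the moving teacher instead of the true teacher? The predictions of a perceptron are known to preserve linear moments of its training labels [8]. One would expect finer information to be lost, since each answer is one bit, comes from the wrong model, and is given before the label is seen.

In this paper we show that almost nothing is lost when the moving teacher uses AdaTron learning [9,10]. At fixed length this rule reflects the weight vector after each mistake, and a reflection can be undone. A student that reads the answers backward, from random initial weights, falls onto the past trajectory of the moving teacher. Its own outputs then become the true labels. The results are as follows.

1. For isotropic inputs and the fixed-length rule, every true teacher gives the student the learning curve of a *learnable* problem. This is an identity in law at finite $N$ (Theorem 1). A vote of such students is minimax (Theorem 2).
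2. For isotropic inputs and an unlearnable true teacher, ordinary AdaTron learning behaves in the same way after $O(N\ln n)$ steps (Theorem 3).
3. For the fixed-length rule with random initial weights, the fraction of wrong labels vanishes for arbitrary stationary inputs and arbitrary labels (Theorem 4). With independent examples, the student can therefore attain the Bayes error (Corollary 1).
4. Perceptron learning loses a positive fraction of random labels for every schedule of learning rates. So does every mistake-driven rule in a natural monotone family, other than the reflection (Theorem 5).

The reconstruction uses no prior knowledge of the true teacher. As in [2], the student receives the inputs on which the moving teacher is trained. Unlike the student of [2], it stores them.

The reflection rule goes back to Motzkin and Schoenberg [11]. Its learning curve in the learnable case is due to Biehl and Riegler [9], and finite-dimensional bounds were proved by Dasgupta, Kalai and Monteleoni [12]. Inoue and Nishimori [10] found that, in the thermodynamic limit, AdaTron learning of a nonmonotonic teacher flows to this fixed length. Random compositions of the underlying folding maps were studied in [13]. Lemma 3 below is modelled on Burke's output theorem for queues [14]. The argument of §3.4 is inspired by Buzzi's proof that piecewise isometries have zero entropy [15]. To our knowledge, the recovery of labels by time reversal is new.

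## 2. Model

Throughout, $N\ge4$. The inputs $x^0,\dots,x^{n-1}$ are unit vectors in $\mathbb R^N$, and the true teacher attaches labels $d^m\in\{\pm1\}$ to them. If the raw inputs are not normalized, the learning rules below use their directions, while the true teacher may use the raw inputs. The example treated in [2] is

$$d=\operatorname{sgn}\big((y-a)\,y\,(y+a)\big),\qquad y=A\cdot X, \tag{1}$$

where $X$ has independent $\mathcal N(0,1/N)$ components, $\|A\|=\sqrt N$ and $0<a<\infty$.

The moving teacher $B^m$ first gives the answer

$$s^m=\operatorname{sgn}(B^m\cdot x^m)$$

and then receives $d^m$. AdaTron learning, as formulated in [10], is

$$B^{m+1}=B^m-\eta\,\Theta(-s^md^m)\,\frac{B^m\cdot x^m}{l_B^m}\,x^m,\qquad l_B^m=\frac{\|B^m\|}{\sqrt N}, \tag{2}$$

where $\eta>0$ and $\Theta$ is the step function. The length $l_B=\eta/2$ is preserved by (2). At this length, a mistake applies the reflection $G_m=I-2x^m(x^m)^{\mathsf T}$. For a unit vector $z$, define the fold

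$$F_z(w)=w-2\min(w\cdot z,0)\,z .$$

Fixed-length AdaTron learning is then

$$B^{m+1}=F_{d^mx^m}(B^m). \tag{3}$$

We call (3) the *reflection rule*, and rescale $B^m$ to unit norm when using it.

A student sees only the pairs $(x^m,s^m)$. It is told neither $B^0$ nor which answers were wrong. The *reverse student* draws $J^n$ uniformly from the unit sphere, independently of everything else. For $m=n-1,\dots,0$, it computes

$$\hat d^m=\operatorname{sgn}(J^{m+1}\cdot x^m),\qquad J^m=F_{s^mx^m}(J^{m+1}). \tag{4}$$

Thus it is a simple perceptron trained on the moving teacher's answers by the rule (3), in reverse order, at a cost of $O(N)$ operations per example. Its number of errors *against the true teacher* is

$$M_n=\#\{m<n:\hat d^m\ne d^m\}.$$

We say that the inputs are *isotropic* if each $x^m$ is uniform on the sphere and independent of the past $\mathcal F_m$. Here $\mathcal F_m$ contains $B^0$ and all earlier inputs and labels. No restriction is placed on how $d^m$ is chosen from the past and the present input. The true teacher may be nonlinear, noisy, time-varying or adversarial. With isotropic inputs, the internal potentials in (2)–(4) are almost surely nonzero.

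We write $v$ for one coordinate of a uniform unit vector. The density of $|v|$ is nonincreasing on $[0,1]$ and at most $\sqrt N$. Hence

$$t\le \mathbb P(|v|\le t)\le t\sqrt N\qquad(0\le t\le1). \tag{5}$$

## 3. Theory

### 3.1 Unfolding of the moving teacher

We pass to coordinates that are reflected whenever the moving teacher makes a mistake. Put $Q_m=G_m$ if $s^m\neq d^m$, and $Q_m=I$ otherwise. Define

$$U_0=I,\qquad U_{m+1}=Q_mU_m,\qquad \xi^m=U_m^{\mathsf T}x^m,\qquad K^m=U_m^{\mathsf T}J^m. \tag{6}$$

The student does not know these coordinates. They are used only in the analysis.

**Lemma 1.** *Let the inputs be isotropic. Parts (a) and (b) hold for any on-line rule of the moving teacher.*

*(a) Each $\xi^m$ is uniform, independent of $\mathcal F_m$, and $\mathcal F_{m+1}$-measurable. The vector $K^n$ is uniform and independent of $\mathcal F_n$.*

*(b) We have $K^m=F_{s^m\xi^m}(K^{m+1})$. Almost surely,*

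$$\hat d^m\neq d^m\iff \operatorname{sgn}(K^{m+1}\cdot\xi^m)\neq s^m .$$

*(c) Under the reflection rule, $s^m=\operatorname{sgn}(B^0\cdot\xi^m)$.*

*Proof.* The orthogonal matrix $U_m$ is $\mathcal F_m$-measurable, and the uniform distribution is invariant under orthogonal maps. This gives (a).

Since $Q_mx^m=s^md^mx^m$, we have

$$J^{m+1}\cdot x^m=K^{m+1}\cdot U_{m+1}^{\mathsf T}x^m=s^md^m\,K^{m+1}\cdot\xi^m .$$

This proves the equivalence in (b). A fold takes the same value at a point and at its mirror image. Therefore

$$J^m=F_{s^mx^m}(Q_mU_mK^{m+1})=F_{s^mx^m}(U_mK^{m+1})=U_mF_{s^m\xi^m}(K^{m+1}),$$

which completes (b). Under (3) we have $B^m=U_mB^0$, which gives (c). ∎

### 3.2 Differential equation of the order parameter

Consider the following *learnable process*. A unit vector $b$ is fixed. The vectors $K_0,\xi_0,\xi_1,\dots$ are independent and uniform, and

$$K_{L+1}=F_{\operatorname{sgn}(b\cdot\xi_L)\,\xi_L}(K_L).$$

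Let $\theta_L$ be the angle between $K_L$ and $b$. The probability of a mistake at step $L$ is $\epsilon_L=\mathbb E\theta_L/\pi$. Define the direction cosine $R(\alpha)$ by

$$\frac{dR}{d\alpha}=f(R)\equiv\frac2\pi\Big(\sqrt{1-R^2}-R\arccos R\Big),\qquad R(0)=0. \tag{7}$$

The next lemma is a version, with explicit constants, of the results of [9,12].

**Lemma 2.** *For all $L\ge0$,*

$$\frac{2(N-3)}{\pi(L+2N)}\le\epsilon_L\le\frac{3N}{2L+6N}. \tag{8}$$

*If $N\to\infty$ and $L/N\to\alpha$, then $\cos\theta_L\to R(\alpha)$ in probability. Moreover, $\pi^{-1}\arccos R(\alpha)\sim3/(2\alpha)$ as $\alpha\to\infty$.*

*Proof.* Consider one step from angle $\theta$ to angle $\theta'$. Project the input onto the plane of $K_L$ and $b$, and let $r$ be the length of the projection. Then $r^2$ has the law $\mathrm{Beta}(1,(N-2)/2)$, so

$$\mathbb Er^2=\frac2N,\qquad \mathbb Er^4\le\frac8{N^2},\qquad \mathbb E(1-r^2)^{-1/2}=\frac{N-2}{N-3}.$$

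The line orthogonal to the projection makes an angle $\phi$ with $b$, which is uniform on $(0,\pi)$ and independent of $r$. A mistake occurs when $\phi<\theta$. The increment of $\cos\theta$ is

$$\Delta=2r^2\sin\phi\,\sin(\theta-\phi)\,\mathbf 1\{\phi<\theta\}\le r^2(1-\cos\theta).$$

Its conditional mean is

$$\mathbb E[\Delta\mid\theta]=\frac{2}{\pi N}(\sin\theta-\theta\cos\theta)=\frac{f(\cos\theta)}N .$$

*Upper bound.* Let $\Gamma(\theta)=\theta^2/3$ on $[0,\pi/2]$, and continue $\Gamma$ by its tangent line on $[\pi/2,\pi]$. For $\theta\le\pi/2$, we have $\theta-\theta'\ge\Delta/\sin\theta$ and $1-\theta\cot\theta\ge\theta^2/3$. For $\theta>\pi/2$, we have $\theta-\theta'\ge\Delta$ and

$$\sin\theta-\theta\cos\theta=1+\int_{\pi/2}^\theta t\sin t\,dt\ge1+\theta-\frac\pi2\ge\Gamma(\theta).$$

In both cases $\mathbb E[\theta-\theta'\mid\theta]\ge2\Gamma(\theta)/(\pi N)$. The function $\Gamma$ is convex, and $\mathbb E\theta_L\le\mathbb E\theta_0=\pi/2$. Jensen's inequality gives $\epsilon_{L+1}\le\epsilon_L-2\epsilon_L^2/(3N)$. Hence $1/\epsilon_L\ge2+2L/(3N)$.

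*Lower bound.* The chord length $\rho=2\sin(\theta/2)$ changes only at a mistake, and then $\rho'\ge\rho\sqrt{1-r^2}$. Thus

$$\mathbb E\Big[\frac1{\rho'}-\frac1\rho\,\Big|\,\theta\Big]\le\frac{\theta}{\pi\rho}\cdot\frac1{N-3}\le\frac1{2(N-3)}.$$

Newton's theorem on the potential of a sphere gives $\mathbb E\rho_0^{2-N}=1$, so $\mathbb E\rho_0^{-1}\le1$. The lower bound follows from $\mathbb E\theta_L\ge\mathbb E\rho_L\ge1/\mathbb E\rho_L^{-1}$.

*Limit.* We have $|f'|\le2$ and $\mathbb E\Delta^2=O(N^{-2})$. By Doob's inequality, the martingale part of $\cos\theta_L$ is $O(N^{-1/2})$ in $L^2$, uniformly over $O(N)$ steps. The same estimate holds for $\cos\theta_0$. Gronwall's inequality now gives convergence to (7). In terms of the angle, (7) reads

$$\frac{d\theta}{d\alpha}=-\frac2\pi(1-\theta\cot\theta)\sim-\frac{2\theta^2}{3\pi},$$

which gives the asymptotic form. ∎

### 3.3 Reversibility

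We write $x,s,d$ for the whole sequences of inputs, answers and labels.

**Lemma 3.** *Fix the inputs. Let $B^0$ be uniform, let the labels be independent fair coins independent of $B^0$, and let the moving teacher follow (3). Then the conditional law of $d$ given $s$ equals the law of the reverse student's output $\hat d$.*

*Proof.* Decompose $B^m$ into its component orthogonal to $x^m$, the magnitude $|B^m\cdot x^m|$, and the sign $s^m$. The map $(B^m,d^m)\mapsto(B^{m+1},s^m)$ keeps the first two parts and exchanges the two signs. Up to a null set, it is therefore an involution that preserves the uniform measure.

Composing these maps shows that $(B^n,s)$ is uniformly distributed. In particular, $B^n$ is uniform given $s$. The inverse map is (4) started from $J^n=B^n$. ∎

### 3.4 Label sequences with the same answers

Fix the inputs on an interval of times. Call a pair $(s,d)$ *admissible* if some trajectory of (3) with labels $d$ gives the answers $s$ and never has zero internal potential. In the notation of (6), this means that the vectors $s^m\xi^m$ lie in a common open half-space through the origin. Admissibility passes to subintervals.

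Let $D_n$ be the largest Hamming distance between $d$ and $\tilde d$, over all triples such that both $(s,d)$ and $(s,\tilde d)$ are admissible on $0,\dots,n-1$. It is a Borel function of the inputs alone. We will show that $D_n=o(n)$ for stationary inputs.

Over an infinite interval, the open half-space may cease to exist. The next lemma provides a substitute.

**Lemma 4.** *Let $Z$ be a countable set of unit vectors, every finite subset of which lies in an open half-space through the origin. There are vectors $w_1(Z),\dots,w_N(Z)$ in the unit ball with the following properties.*

*(a) For each $z\in Z$, the sequence $w_1\cdot z,\dots,w_N\cdot z$ has a nonzero term, and its first nonzero term is positive.*

*(b) For every orthogonal matrix $O$, we have $w_i(OZ)=Ow_i(Z)$.*

*(c) The vectors are Borel functions of any enumeration of $Z$.*

*Proof.* Put $Z_1=Z$. If $Z_i$ is empty, put $w_i=0$ and $Z_{i+1}=\emptyset$. Otherwise let

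$$C_i=\{w\in\operatorname{span}Z_i:\ \|w\|=1,\ w\cdot z\ge0\text{ for all }z\in Z_i\}.$$

Any finite number of these inequalities can be satisfied, by projecting the normal of a half-space onto $\operatorname{span}Z_i$. Hence $C_i$ is nonempty by compactness.

Its convex hull does not contain $0$. Otherwise some member of $C_i$ would be orthogonal to all of $Z_i$, which is impossible for a unit vector in the span. Let $w_i\ne0$ be the point of this convex hull nearest to $0$, and put

$$Z_{i+1}=\{z\in Z_i:w_i\cdot z=0\}.$$

The dimension of the span drops at each stage, so $Z_{N+1}$ is empty. This proves (a). The construction commutes with orthogonal maps, which proves (b). It uses only spans, countable intersections of compact sets and nearest points of convex hulls. These are Borel operations, which proves (c). ∎

**Lemma 5.** *For every stationary sequence of unit inputs, $D_n/n\to0$ almost surely and in mean.*

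*Proof.* The sequence $D_n$ is subadditive under the time shift $T$. By Kingman's theorem [16], $D_n/n$ converges almost surely and in mean. It suffices to show that $c=\lim\mathbb ED_n/n$ is zero. Suppose that $c>0$.

*Step 1: a stationary pair of label sequences.* Extend the inputs to a two-sided stationary sequence. On $0,\dots,n-1$, choose the lexicographically first triple $(s,d,\tilde d)$ attaining $D_n$, and extend it by constants. Shift the result by an independent uniform element of $\{0,\dots,n-1\}$. Call the resulting law $\mu_n$.

These laws live on the compact space $(S^{N-1}\times\{\pm1\}^3)^{\mathbb Z}$. Let $\mu$ be a subsequential weak limit. It is shift invariant, it has the given input marginal, and $\mu(d^0\ne\tilde d^0)=c$.

We claim that, $\mu$-almost surely, both $(s,d)$ and $(s,\tilde d)$ are admissible on every finite interval. Fix an interval $[-j,j]$ and a sign pattern on it. Let $E$ be the Borel set of inputs for which one of the two pairs in this pattern is inadmissible. Under $\mu_n$, the probability that the pattern occurs with inputs in $E$ is at most $2j/n$.

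The input marginal is the same for all $\mu_n$ and for $\mu$. We may thus approximate $\mathbf 1_E$ in $L^1$ by continuous functions, uniformly in $n$, and pass to the limit. This proves the claim.

*Step 2: stationary weight vectors.* For a sample $\omega$ from $\mu$, define $Q_m$ and $U_m$ from $(x,s,d)$ by (6), for all $m\in\mathbb Z$. By Step 1, Lemma 4 applies to

$$Z(\omega)=\{s^mU_m^{\mathsf T}x^m:m\in\mathbb Z\}.$$

Since $Z(T\omega)=Q_0Z(\omega)$, the resulting vectors satisfy $w_i(T\omega)=Q_0w_i(\omega)$. Define $\tilde Z$, $\tilde Q_0$ and $\tilde w_j$ in the same way from $(x,s,\tilde d)$. The vector $z=s^0x^0$ belongs to both $Z$ and $\tilde Z$.

If $d^0=\tilde d^0$, then $Q_0=\tilde Q_0$. Otherwise one of these matrices is $G_0$ and the other is $I$. Consequently,

$$(w_i\cdot\tilde w_j)(T\omega)-(w_i\cdot\tilde w_j)(\omega)=-2\,\mathbf 1\{d^0\ne\tilde d^0\}\,(w_i\cdot z)(\tilde w_j\cdot z).$$

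The left side has mean zero by stationarity. Hence, for all $i$ and $j$,

$$\mathbb E_\mu\big[\mathbf 1\{d^0\ne\tilde d^0\}(w_i\cdot z)(\tilde w_j\cdot z)\big]=0. \tag{9}$$

*Step 3: the contradiction.* Say that $\omega$ has type $(i,j)$ if $i$ and $j$ are the first indices with $w_i\cdot z\ne0$ and $\tilde w_j\cdot z\ne0$. Among the types having positive probability on $\{d^0\ne\tilde d^0\}$, choose one with $i+j$ minimal.

On this type, the product in (9) is positive by Lemma 4(a). Any other such type $(i',j')$ has $i'>i$ or $j'>j$, so the product vanishes on it. The expectation in (9) is therefore positive, which is a contradiction. ∎

## 4. Results and discussion

### 4.1 Isotropic inputs

**Theorem 1.** *Let the inputs be isotropic, and let the moving teacher follow the reflection rule. For every true teacher and every $B^0$, the error indicators*

$$\mathbf 1\{\hat d^{n-1}\neq d^{n-1}\},\ \dots,\ \mathbf 1\{\hat d^{0}\neq d^{0}\}$$

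*have the same joint law as the first $n$ mistake indicators of the learnable process. In particular, with $L=n-1-m$,*

$$\mathbb P(\hat d^m\ne d^m)=\epsilon_L\le\frac{3N}{2L+6N},\qquad \mathbb EM_n\le\frac12+\frac{3N}2\ln\Big(1+\frac n{3N}\Big). \tag{10}$$

*Proof.* By Lemma 1(a), the vectors $K^n,\xi^{n-1},\dots,\xi^0$ are independent and uniform given $B^0$. By parts (b) and (c), the sequence $K^n,K^{n-1},\dots$ is the learnable process with $b=B^0$. Its mistakes are exactly the events $\hat d^m\neq d^m$. Summing (8) gives (10). ∎

The order of the examples is essential. If the true teacher tosses coins, the moving teacher is wrong half of the time, and no forward prediction can do better. The same perceptron rule, run backward on those answers, has an error that decays as $3/(2\alpha)$.

Next, define the *voting student*. It averages $\hat d^m$ over the uniform initial vector $J^n$ and outputs the sign of the average, breaking ties with a fair coin.

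**Theorem 2.** *Under the assumptions of Theorem 1, the following statements hold.*

*(a) The voting student's error probability for $d^m$ is a number $\epsilon_L^*$ that depends only on $N$ and $L=n-1-m$. For every student, the supremum of the error probability over true teachers and $B^0$ is at least $\epsilon_L^*$.*

*(b) We have $\epsilon_L/2\le\epsilon_L^*\le\epsilon_L$. Hence the minimax expected number of wrong labels is of order $N\ln(1+n/N)$.*

*(c) If $N\to\infty$ and $L/N\to\alpha>0$, then*

$$\epsilon_L^*\to\frac1\pi\arccos\sqrt{R(\alpha)} .$$

*This limit is asymptotic to $3/(2\sqrt2\,\alpha)$ as $\alpha\to\infty$.*

*(d) For $n\ge N$ and every true teacher, the conditional entropy of the labels satisfies $H(d\mid x,s)\le N\ln(en/N)$.*

*Proof.* (a) Let $p=\mathbb P(\hat d^m\ne d^m\mid\mathcal F_n)$. The vote is wrong if $p>1/2$, and is wrong with probability $1/2$ if $p=1/2$. By Lemma 1, $p$ is a fixed rotation-invariant function of $B^0,\xi^m,\dots,\xi^{n-1}$. Its law therefore depends only on $N$ and $L$.

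For fair-coin labels and uniform $B^0$, Lemma 3 shows that the vote is the Bayes decision. No student does better in this case.

(b) In the same case, let $q$ be the posterior probability that $d^m=1$. Lemma 3 gives

$$\epsilon^*_L=\mathbb E\min(q,1-q),\qquad \epsilon_L=\mathbb E\,2q(1-q).$$

The inequalities follow, and (8) gives the order of their sum.

(c) Run $k$ reverse students from independent initial vectors, and denote their unfolded weights by $K_{(1)},\dots,K_{(k)}$. A common fold changes the inner product of two vectors only if it separates them. It then adds twice the product of the magnitudes of their potentials. Hence the angle between any two students follows the same Markov chain as the angle between a student and $B^0$.

By Lemma 2, all pairwise direction cosines tend to $R=R(\alpha)\in(0,1)$. The potentials of $B^0,K_{(1)},\dots,K_{(k)}$ on $\xi^m$, multiplied by $\sqrt N$, thus converge in law to

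$$y_i=\sqrt R\,z+\sqrt{1-R}\,z_i\qquad(0\le i\le k),$$

where $z,z_0,\dots,z_k$ are independent standard Gaussians.

The moment $\mathbb Ep^k$ is the probability that all $k$ students are wrong. By convergence of moments, $p$ converges in law to $\mathbb P(y_0y_1<0\mid z,y_0)$. This variable almost surely differs from $1/2$, and it exceeds $1/2$ exactly when $zy_0<0$. Since $z$ and $y_0$ have correlation $\sqrt R$, the limit follows. The large-$\alpha$ form follows from Lemma 2.

(d) Use the law of $\hat d$ given $(x,s)$ as a coding distribution for $d$. By Lemma 1, the probability it assigns to the true sequence is the normalized volume $W$ of the cell containing $B^0$ in the arrangement of the hyperplanes $(\xi^m)^\perp$. Thus $H(d\mid x,s)\le\mathbb E[-\ln W]$.

By rotation invariance, we may take $B^0$ uniform in this expectation. It is then the mean entropy of the partition into cells. There are at most

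$$2\sum_{k<N}\binom{n-1}k\le(en/N)^N$$

cells [17], which proves (d). ∎

The square root in (c) has the same origin as in the comparison of Gibbs and Bayes learning by Opper and Haussler [18].

### 4.2 AdaTron learning with variable length

The reflection rule does not have to be tuned. An unlearnable true teacher drives the ordinary rule (2) toward it.

**Theorem 3.** *Let the inputs be isotropic. Let the moving teacher follow (2), with any $\eta>0$ and any fixed $l_B^0>0$. Assume that $\mathbb P(s^m\ne d^m\mid\mathcal F_m)\ge\epsilon_{\min}>0$ for all $m$. There is a constant $C$, depending only on $\epsilon_{\min}$ and $l_B^0/\eta$, with the following properties for $n\ge N$.*

*The joint law of the reverse student's errors at the steps $m\ge CN\ln n$ is within total variation distance $1/n$ of the law in Theorem 1. Moreover, $\mathbb EM_n\le CN\ln n$.*

*Proof.* Put

$$b^m=\frac{B^m}{\|B^m\|},\qquad \lambda_m=\frac{2l_B^m}\eta,\qquad \kappa_m=|\lambda_m-1|.$$

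At a mistake, write $v=b\cdot x$ and use primes for updated quantities. Rule (2) becomes $\lambda'b'=\lambda b-2vx$. Therefore

$$\lambda'^2=(\lambda-2v^2)^2+4v^2(1-v^2),\qquad \lambda'^2-1=(\lambda-1)(\lambda+1-4v^2).$$

Let $\tau=\min(v^2,1-v^2)$. The first identity gives

$$|\lambda+1-4v^2|\le|\lambda-2v^2|+|1-2v^2|\le\lambda'+1-2\tau.$$

The second then gives $\kappa'\le\kappa\,(1-2\tau/(\lambda'+1))$. In particular, $\kappa_m$ never increases, and $\lambda'+1\le2+\kappa_0$.

Take $\gamma=\epsilon_{\min}/(4\sqrt N)$. By (5),

$$\mathbb P(\tau<\gamma^2)\le\gamma\sqrt N+\gamma^2\le\epsilon_{\min}/2.$$

At each step, a mistake with $\tau\ge\gamma^2$ thus has conditional probability at least $\epsilon_{\min}/2$. Hence

$$\mathbb E\kappa_m\le\kappa_0e^{-\beta m},\qquad\beta=\frac{\epsilon_{\min}^3}{16N(2+\kappa_0)},$$

and $\sum_{j\ge k}\mathbb E\kappa_j\le2\kappa_0e^{-\beta k}/\beta$.

At a mistake we also have $\lambda'b'-G_mb=(\lambda-1)b$, so $\|b'-G_mb\|\le2\kappa$. The unfolded teacher $c^m=U_m^{\mathsf T}b^m$ therefore satisfies

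$$\|c^{m+1}-c^m\|\le2\kappa_m,\qquad s^m=\operatorname{sgn}(c^m\cdot\xi^m).$$

Two unit vectors at distance $\rho$ are separated by a uniform hyperplane with probability at most $\rho/2$. Consequently,

$$\mathbb P\big(s^m\ne\operatorname{sgn}(c^k\cdot\xi^m)\text{ for some }k\le m<n\big)\le \frac{2n\kappa_0e^{-\beta k}}\beta .$$

This is at most $1/n$ for $k=\lceil\beta^{-1}\ln(1+2n^2\kappa_0/\beta)\rceil$, which is $O(N\ln n)$.

The vector $c^k$ is independent of $\xi^k,\dots,\xi^{n-1}$ and $K^n$. Outside the exceptional event, Lemma 1(b) identifies the student's errors at the steps $m\ge k$ with the mistakes of the learnable process with $b=c^k$. The first $k$ steps and the exceptional event add at most $k+1$ to the expected number of errors. ∎

The hypothesis holds for the nonmonotonic teacher (1), with $\epsilon_{\min}$ depending only on $a$. Indeed, the error of a simple perceptron is then a positive continuous function of its direction cosine with $A$, on the compact interval $[-1,1]$.

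Inoue and Nishimori [10] found AdaTron learning to have a larger residual error than perceptron learning for such teachers. Its answers nevertheless retain almost all of the labels.

### 4.3 Arbitrary input distributions

Isotropy gives the exact learning curve, but it is not needed for recovery.

**Theorem 4.** *Let $(x^m)$ be any stationary sequence of unit vectors in $\mathbb R^N$. Let the moving teacher follow the reflection rule, with $B^0$ uniform and independent of the inputs. The labels are arbitrary, and may depend on $B^0$ and on the entire input sequence. Then $M_n/n\to0$ almost surely and in mean.*

*Proof.* For every choice of labels, $B^m$ is the image of $B^0$ under one of finitely many orthogonal matrices determined by the inputs. The same holds for $J^m$ and $J^n$. Almost surely, therefore, no internal potential vanishes. In particular, $(s,d)$ is admissible.

Equation (4) implies

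$$\operatorname{sgn}(J^m\cdot x^m)=s^m,\qquad J^{m+1}=F_{\hat d^mx^m}(J^m).$$

Read forward, the student's trajectory is thus that of a moving teacher with labels $\hat d$ and answers $s$. Hence $(s,\hat d)$ is admissible as well, and $M_n\le D_n$. Lemma 5 completes the proof. ∎

No margin, density or independence of the inputs is assumed, and the theorem gives no rate. A small change in the student gives a quantitative bound that holds for individual sequences. Its proof follows the potential method of Novikoff [19].

**Proposition 1.** *Let the unit inputs, the labels and the unit vector $B^0$ be arbitrary, and let the moving teacher follow (3). Fix $\gamma>0$. Start from $J^n=0$ and replace (4) by*

$$u=J^{m+1}\cdot x^m,\qquad\hat d^m=\operatorname{sgn}u,\qquad J^m=J^{m+1}+\big(s^m\max(|u|,\gamma)-u\big)x^m .$$

*Then $M_n\le\gamma^{-2}+2S$, where $S=\#\{m<n:|B^m\cdot x^m|<\gamma\}$.*

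*Proof.* Put $t=|B^m\cdot x^m|$. In the step from $m+1$ to $m$, the squared distance $\|J-B\|^2$ changes by

$$(\max(|u|,\gamma)-t)^2-(u-d^mt)^2.$$

If $t<\gamma$, the change is at most $\gamma^2$. If $t\ge\gamma$, it is at most $0$.

If $t\ge\gamma$ and $\hat d^m\ne d^m$, then $(u-d^mt)^2=(|u|+t)^2$. The change is $-4|u|t$ when $|u|\ge\gamma$, and at most $(t-\gamma)^2-t^2$ otherwise. Both are at most $-\gamma^2$.

The squared distance starts at $1$ and remains nonnegative. Hence at most $\gamma^{-2}+S$ errors have $t\ge\gamma$, and at most $S$ have $t<\gamma$. ∎

The margin here is that of the moving teacher's own answers, so the labels need not be separable. Suppose, for example, that $\mathbb P(|b\cdot x^m|<\gamma\mid\mathcal F_m)\le\Lambda\gamma$ for all unit vectors $b$ and all $\gamma$. Then the choice $\gamma=(\Lambda n)^{-1/3}$ gives $\mathbb EM_n\le3(\Lambda n)^{2/3}$.

### 4.4 Generalization error of the student

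Suppose now that the examples $(X^m,d^m)$ are independent and identically distributed, with $X^m\ne0$, and that the student sees the raw inputs. Write $\epsilon_g(h)=\mathbb P(h(X)\ne d)$.

Let $\mathcal C$ be a class of classifiers of VC dimension $V\ge1$, with the usual measurability conventions. Let $\hat h\in\mathcal C$ minimize the number of disagreements with the reconstructed labels $\hat d$ of (4).

**Corollary 1.**

*(a) Under the assumptions of Theorem 4, $\mathbb E\epsilon_g(\hat h)\to\inf_{h\in\mathcal C}\epsilon_g(h)$. There is also a single student whose expected generalization error tends to the Bayes error for every distribution of the examples.*

*(b) Under the assumptions of Theorem 1 or Theorem 3, if the true teacher belongs to $\mathcal C$ and $n\ge N$, then*

$$\mathbb E\epsilon_g(\hat h)=O\big((N+V)\ln n/n\big).$$

*In the second case the constant has the same dependence as in Theorem 3.*

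*(c) Under the assumptions of Theorem 1, the first $k<n$ labels are all correct with probability at least $1-3Nk/(2(n-k))$.*

*Proof.* We use two standard VC inequalities [20], in which $C$ is an absolute constant. First, the expected uniform deviation of the training error from $\epsilon_g$ over $\mathcal C$ is at most $C\sqrt{V/n}$. Second, with probability at least $1-\delta$, every $h\in\mathcal C$ has $\epsilon_g(h)$ at most twice its training error plus $C(V\ln n+\ln(1/\delta))/n$.

Replacing $d$ by $\hat d$ changes every training error by at most $M_n/n$. The first inequality therefore gives

$$\mathbb E\epsilon_g(\hat h)\le\inf_{\mathcal C}\epsilon_g+2C\sqrt{V/n}+2\,\mathbb EM_n/n .$$

This proves the first part of (a). For the second part, use classifiers that are constant on the cells of nested finite partitions. Choose the partitions to have $o(n)$ cells and to generate the Borel sets. By martingale convergence, the infimum tends to the Bayes error.

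In (b), $\hat h$ disagrees with $\hat d$ at most $M_n$ times, because the true teacher does so. It thus disagrees with $d$ at most $2M_n$ times. Apply the second inequality with $\delta=1/n$.

Part (c) is a union bound in (10). ∎

Nonmonotonic perceptrons are Boolean combinations of three half-spaces, so they have $V=O(N)$. For the true teacher (1), part (b) gives a generalization error $O(N\ln n/n)$, although the error of the moving teacher stays above $\epsilon_{\min}$. By part (a), a student restricted to simple perceptrons attains the best error in that class as a limit, and not just during a transient.

Part (c) preserves computational efficiency. Any algorithm that needs $k$ true examples can be run on $k+\lceil3Nk/(2\delta)\rceil$ answers of the moving teacher, with additional failure probability at most $\delta$. The algorithm need not tolerate label noise.

### 4.5 Other learning rules

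Finally, we show that recovery is a special property of the reflection. Call an on-line rule *mistake-driven* if $B^{m+1}=B^m$ whenever $s^m=d^m$. After a mistake, $B^{m+1}$ may be any nonzero vector determined by the history. With $b^m=B^m/\|B^m\|$, define the potentials before and after the correction by

$$v^m=b^m\cdot x^m,\qquad w^m=d^m\,b^{m+1}\cdot x^m .$$

The reflection rule has $w^m=|v^m|$. Let $\nu_n$ be the average over $m<n$ of the law of $w^m$ conditional on a mistake at step $m$.

**Theorem 5.** *Fix $N$ and a mistake-driven rule. Let the inputs be isotropic, and let each label be a fair coin independent of the past and the present input. Let $B^0$ be a fixed vector, which the student may know. If some student makes $o(n)$ expected errors along a sequence of values of $n$, then $\nu_n$ converges weakly to the law of $|v|$ along that sequence.*

*Consequently, every student has $\liminf_n\mathbb EM_n/n>0$ for each of the following rules, applied at mistakes:*

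*(i) perceptron learning, $B^{m+1}=B^m+\eta_md^mx^m$, with any positive $\mathcal F_m$-measurable rates $\eta_m$;*

*(ii) relaxation, $B^{m+1}=B^m-\eta(B^m\cdot x^m)x^m$, with a constant $\eta\ne2$;*

*(iii) any rule with $w^m=\psi(|v^m|)$, where $\psi$ is nondecreasing and is not almost everywhere the identity.*

*Proof.* All limits are taken along the given sequence. Fano's inequality gives $H(d\mid x,s)=o(n)$, and hence

$$H(s\mid x)\ge n\ln2-o(n).$$

Put $c_m=\mathbb E[s^ms^{m+1}\mid x]$. The answers are determined by $s^0$ and the products $s^ms^{m+1}$. A sign with mean $c$ has entropy at most $\ln2-c^2/2$. It follows that $\sum_m\mathbb Ec_m^2=o(n)$, and so $\sum_m\mathbb E|c_m|=o(n)$.

Let $P_k$ be the Gegenbauer polynomial for $S^{N-1}$, normalized by $P_k(1)=1$. For uniform $x'$, the Funk–Hecke formula [21] states that

$$\mathbb E_{x'}\big[\operatorname{sgn}(b\cdot x')P_k(x\cdot x')\big]=a_kP_k(b\cdot x),\qquad a_k=\mathbb E[\operatorname{sgn}(v)P_k(v)].$$

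For odd $k$, Rodrigues' formula makes $a_k$ a nonzero multiple of the $(k-1)$th derivative of $(1-t^2)^{k+(N-3)/2}$ at $t=0$. This derivative is nonzero. Since $P_k$ is odd and bounded by $1$,

$$\big|a_k\,\mathbb EP_k(s^m\,b^{m+1}\cdot x^m)\big|=\big|\mathbb E[s^ms^{m+1}P_k(x^m\cdot x^{m+1})]\big|\le\mathbb E|c_m| .$$

A mistake has probability $1/2$, independently of the past and of $x^m$. The quantity $s^m\,b^{m+1}\cdot x^m$ equals $|v^m|$ without a mistake and $-w^m$ with one. Averaging over $m$, we obtain

$$\int\varphi\,d\nu_n\to\mathbb E\varphi(|v|)$$

for every odd polynomial $\varphi$, and hence for every odd continuous function on $[-1,1]$.

Let $\nu$ be a weak limit point of $\nu_n$. Approximating the sign function shows that $\nu((0,1])=1$. The displayed convergence then identifies $\nu$ with the law of $|v|$. This proves the first assertion.

It remains to check that the rules (i)–(iii) violate this condition along every subsequence.

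For (iii), a nondecreasing map that preserves a law with positive density on $(0,1)$ is the identity almost everywhere.

For (ii), we have

$$w=\frac{(\eta-1)|v|}{\sqrt{1-v^2+(\eta-1)^2v^2}} .$$

Almost surely this is smaller than $|v|$ if $\eta<2$, and larger than $|v|$ if $\eta>2$. The two laws therefore have different means.

For (i), put $q=\eta_m/\|B^m\|$. It is independent of $v^m$ and of the occurrence of a mistake, and

$$w=\frac{q-|v|}{\sqrt{1-2q|v|+q^2}} .$$

This expression is nondecreasing in $q$ and extends continuously to $(q,|v|)\in[0,\infty]\times[0,1)$. Pass to a further subsequence along which the time-averaged law of $q$ converges on $[0,\infty]$.

If the limiting $w$ had the law of $|v|$, it would be nonnegative. This forces $q\ge1$ almost surely, and then $w\ge\sqrt{(1-|v|)/2}$. By (5), for $0<t<1/2$,

$$\mathbb P(w\le t)\le\mathbb P(|v|\ge1-2t^2)\le2t^2<t\le\mathbb P(|v|\le t),$$

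which is a contradiction. ∎

The moving teacher of [2] is covered by (i). Theorem 5 concerns the recovery of arbitrary labels, and it does not rule out learning a true teacher of known form from that machine. We have not shown that the lost fraction stays bounded away from zero as $N\to\infty$.

## 5. Conclusion

We have analyzed a student that reads the answers of a moving teacher in reverse order. For the reflection rule and isotropic inputs, time reversal turns every true teacher into the same learnable problem. This gives the exact error law and the minimax student, and only order $N\ln(1+n/N)$ of the $n$ labels are lost. With isotropic inputs, ordinary AdaTron learning of an unlearnable true teacher inherits this behavior after a transient.

For the reflection rule with random initial weights, the fraction of lost labels vanishes for every stationary input process. With independent examples, a student can thus attain the Bayes error using only the answers of a simple perceptron. Label recovery fails for perceptron learning with random labels. Whether some student achieves a rate that is uniform over all input distributions in a given dimension remains open.
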